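# Optimal trade execution under fast mean-reversion: expansions of every order, up to full liquidation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trade execution when the volatility and the coefficient of a power-law price impact are bounded functions of a rapidly mixing Markov factor with time scale $\epsilon$. For a fixed terminal penalty $A$, Evangelista and Thamsten approximated the value with error $O(\epsilon^2)$ away from the terminal time. We construct approximations of every order, uniformly in time and in $A\in[A_0,\infty]$. Here $A_0$ is any level above the equilibrium of the averaged problem, and $A=\infty$ makes full liquidation mandatory. For $A=\infty$ a power series no longer suffices: if liquidity has positive asymptotic variance, the first correction has exact order $\epsilon\log(1/\epsilon)$. We identify this term and the form of the complete expansion. We also give strategies whose loss is of arbitrarily high order in $\epsilon$, uniformly in $A$.

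## 1. Introduction

### 1.1. The optimal execution problem

A trader who unwinds a large position balances price impact against price risk. Almgren and Chriss [3] solved this problem for constant liquidity and volatility, and Almgren [2] allowed both to be random. The random problem rarely has a closed-form solution, which makes approximations useful.

The deadline can be enforced in two ways. One may charge a penalty $A|Q_T|^{1+\phi}$ on the remaining inventory, or require $Q_T=0$. The requirement is the limit $A\to\infty$, and it gives the Hamilton–Jacobi–Bellman (HJB) equation a singular terminal value.

### 1.2. Fast mean-reversion

Evangelista and Thamsten [8] present evidence that liquidity and volatility revert on a short time scale $\epsilon$. They write the value as $z(t,y)|q|^{1+\phi}$ and prove, for fixed $A<\infty$, that $z=z_0+O(\epsilon)$ [8, Theorem 5.1]. Their main result [8, Theorem 5.4] gives $z=z_0+\epsilon z_1+O(\epsilon^2)$ in time-weighted and time-averaged norms, and hence pointwise away from $T$.

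Their constants depend on $A$, and some dependence is unavoidable. The penalty introduces a second time scale $a=A^{-1/\phi}$. When $a$ is comparable to $\epsilon$ or smaller, the final trades take place before liquidity has had time to average. We treat the two scales together.

### 1.3. Related literature

The expansion in [8] follows the methods of [10]. Fouque, Jaimungal and Saporito [9] prove accuracy by sub- and supersolutions for linear impact, constant volatility and a finite penalty, allowing for trading signals. Expansions of every order with a boundary layer are known for linear pricing equations [13, 7].

The constrained problem is solved in [4, 11, 16, 17]. Its behavior as $t\uparrow T$, for a fixed speed of the factor, is analyzed in [11, 12, 1]. We know of no earlier fast mean-reversion expansion for the constrained problem, nor of one that is uniform in the penalty.

Schied [16] relates the constrained problem to superprocesses, for which leading-order survival asymptotics are available; see, for example, [14]. Our logarithm is analogous to the second term in the survival probability of a critical single-type branching process, which goes back to Zolotarev; see [15, Proposition 21].

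We borrow two classical ideas. Expressing fast variables through a slow one is the Chapman–Enskog, or center manifold, construction [6]. Recovering a Taylor expansion from polynomial approximations at all scales is Campanato's argument [5].

### 1.4. Our contributions

We assume bounded coefficients, impact bounded away from zero, mixing faster than every power, and $A\in[A_0,\infty]$ with $A_0$ above the averaged equilibrium. These are (H1)–(H4) below. The error bounds may grow polynomially in the factor $y$, but they are uniform in $A$.

1. **Leading order (Theorem 5.3).** Away from $T$,
$$z=z_0+\Lambda\,\epsilon\log\frac1{a\vee\epsilon}\;\partial_tz_0+O(\epsilon),$$
with an explicit constant $\Lambda\ge0$. If $\Lambda>0$, the rate $O(\epsilon)$ of [8] fails for $A=\infty$.

2. **First order (Theorem 5.4).** A modified correction has relative error $O\big(\epsilon^2/(\epsilon+a+T-t)^2\big)$ as soon as $a+T-t$ exceeds a fixed multiple of $\epsilon$. For fixed $A$, it gives the error $O(\epsilon^2)$ pointwise on all of $[0,T]$, with no weight.

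3. **Every order (Theorem 5.7).** For each $j$, we obtain relative error $O(\epsilon^j)$ uniformly in $t<T$ and in $A$. For $A=\infty$ and away from $T$, all logarithms and fractional powers of $\epsilon$ can be collected in one shift of the deadline.

4. **Strategies (Theorem 5.9).** The leading-order strategy can have infinite cost when $A=\infty$. A simple repair loses $O(\epsilon^2/(\epsilon+a))$, and this order is exact when $\Lambda>0$ and $a+\epsilon$ is small. Higher-order strategies lose $O(\epsilon^j)$ for any prescribed $j$.

### 1.5. Structure of the paper

Section 2 presents the model and the formal expansion. Sections 3 and 4 define the approximations. Section 5 proves their accuracy and evaluates the strategies. Section 6 concludes.

### 1.6. Some notations and terminologies

- We write $\langle f\rangle$ for the mean of $f$ under the invariant law $\Pi$ of the factor, and call $f$ *centered* if $\langle f\rangle=0$.
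- We put $a=A^{-1/\phi}$, with $a=0$ for $A=\infty$, and
$$\tau=T-t,\qquad s=\frac\tau\epsilon,\qquad b=\frac a\epsilon,\qquad a_\epsilon=a\vee\epsilon,\qquad \tau_0=(\epsilon-a)_+,$$
$$\rho=\rho(\tau)=\frac{\epsilon}{\epsilon+a+\tau},\qquad \omega_N=\rho\,(1+s)^{-N}.$$
Thus $\rho^{N+1}\le\omega_N$, and $\tau\ge\tau_0$ means $\tau+a\ge\epsilon$.
- The statement $f=O(\omega)$ means $|f|\le C(1+|y|)^n\omega$. The statement $f\asymp\omega$ means $\omega/C\le f\le C\omega$, uniformly in $y$.
- Estimates hold for $0<\epsilon\le\epsilon_0$. The constants $C,n,B,\epsilon_0$ may depend on the model, on $T$ and $A_0$, and on the orders of expansion. Unless stated otherwise, they do not depend on $t,y,\epsilon$ or $A$.

## 2. The model

### 2.1. Dynamics of the state variables

We work in a Brownian filtration. The factor solves
$$dy_t=\epsilon^{-1}\alpha(y_t)\,dt+\epsilon^{-1/2}\beta(y_t)\,dW_t\quad\text{in }\mathbb R^d.$$
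Let $P_s$ and $\mathcal L$ be its semigroup and generator for $\epsilon=1$. The asset price is a martingale with volatility $\sigma(y_t)$. Trading at rate $\nu$ changes the inventory by $dQ_t=\nu_t\,dt$ and costs $\kappa(y_t)|\nu_t|^{1+\phi}\,dt$.

- **(H1)** The coefficients $\alpha$ and $\beta$ are Lipschitz.
- **(H2)** The functions $\kappa$ and $\sigma\ge0$ are bounded and continuous, $\inf\kappa>0$, and $\phi\in\,]0,1]$.
- **(H3)** There is an invariant law $\Pi$ with moments of all orders. For all $n,j$ there are $n',C$ such that, for Borel $f$ with $|f|\le(1+|y|)^n$,
$$|P_sf(y)-\langle f\rangle|\le C(1+|y|)^{n'}(1+s)^{-j}\qquad(s\ge0).$$

Hypothesis (H3) replaces the spectral, Poisson and exponential mixing assumptions of [8]. It asks for slower decay, but for all functions of polynomial growth, rather than only those in the domain of $\mathcal L$.

It holds for the Ornstein–Uhlenbeck factors of [8, Example 2.4]. For $s\ge1$, their law is a uniformly nondegenerate Gaussian whose parameters converge exponentially. Differentiating the density along the segment that joins these parameters to their limits gives the bound. For $s\le1$, moment estimates suffice.

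Under (H3), the moments of $y_t$ are $O(1)$ uniformly in time. If $f$ has polynomial growth, then
$$Rf=\int_0^\infty(P_sf-\langle f\rangle)\,ds$$
is centered, has polynomial growth, and solves $-\mathcal LRf=f-\langle f\rangle$ in integrated form.

### 2.2. Performance criteria and the value function

Fix a risk aversion $\gamma\ge0$ and set
$$k=\kappa^{-1/\phi},\qquad g=\gamma\sigma^{1+\phi},\qquad \bar k=\langle k\rangle,\qquad \bar g=\langle g\rangle,\qquad \mu=1+1/\phi.$$
The value $J(t,q,y)$ is the supremum, over progressively measurable rates, of
$$J^\nu=-\mathbb E_{t,q,y}\Big[\int_t^T\big(\kappa(y_r)|\nu_r|^{1+\phi}+g(y_r)|Q_r|^{1+\phi}\big)dr+A|Q_T|^{1+\phi}\Big].$$
For $A=\infty$, the last term is replaced by the constraint $Q_T=0$.

- **(H4)** We have $A\in[A_0,\infty]$, where $A_0>A_*:=(\bar g/(\phi\bar k))^{\phi/(1+\phi)}$.

The condition $A>A_*$ is already implicit in the formula for $z_0$ in [8, Section 3.1]. We assume (H1)–(H4) throughout and write $a_0=A_0^{-1/\phi}$.

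### 2.3. Some previous results

Equations are understood in the mild sense. That is, $\partial_\tau U=\epsilon^{-1}\mathcal LU+f$ means
$$U(\tau)=P_{(\tau-\tau')/\epsilon}U(\tau')+\int_{\tau'}^\tau P_{(\tau-r)/\epsilon}f(r)\,dr\qquad(\tau'<\tau).\tag{2.1}$$
The product rule applies when $U$ is multiplied by a locally Lipschitz function of time.

If the source is $f-\chi U$, with $U,f,\chi$ bounded, the Feynman–Kac formula represents $U$ by discounting at rate $\chi$. For $\chi\ge0$ it preserves signs and gives
$$\|U(\tau)\|_\infty\le\|U(\tau')\|_\infty+\int_{\tau'}^\tau\|f(r)\|_\infty\,dr.\tag{2.2}$$

**Theorem 2.1** ([4, 17]). *We have $J=z(t,y)|q|^{1+\phi}$, where $u(\tau,y)=-z(T-\tau,y)$ is as follows. For $A<\infty$, it is the bounded nonnegative solution of*
$$\partial_\tau u=\epsilon^{-1}\mathcal Lu-\phi k\,u^\mu+g,\qquad u(0)=A.\tag{2.3}$$
*For $A=\infty$, it is the increasing limit of these solutions. The optimal rate is $\nu=-k\,u^{1/\phi}Q$.*

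See [4, Propositions 2.1 and 3.1, Theorems 2.2 and 3.2]. Taking expectations in the backward equation there gives the mild form. The truncation of $g$ at level $A$ used in [4] is inactive in a suitable unit of time.

A superscript $\circ$ will denote a quantity computed for $\gamma=0$. Let $k_-=\inf k$ and $k_+=\sup k$. Comparison for finite $A$, followed by a passage to the limit, gives
$$(a+k_+\tau)^{-\phi}\le u^\circ\le(a+k_-\tau)^{-\phi},\qquad 0\le u-u^\circ\le\|g\|_\infty\tau.\tag{2.4}$$
In particular, $u\asymp(\tau+a)^{-\phi}$, and the equation in (2.3) holds for $\tau>0$ when $A=\infty$.

### 2.4. Expanding in the fast mean-reversion parameter

We separate the mean of $u$ from its fluctuation:
$$u=x^{-\phi}(1+h),\qquad x=\langle u\rangle^{-1/\phi},\qquad \xi=\epsilon/x,\qquad v=x^{1+\phi}.$$
The function $h$ is centered. By (2.4), $x\asymp\tau+a$ and $1+h\asymp1$.

Averaging (2.3) and applying the product rule yields the exact system
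$$x'=F(h,v),\qquad \epsilon\,\partial_\tau h=\mathcal Lh+\xi\,\mathcal N(h,v),\tag{2.5}$$
where
$$F(h,v)=\langle k(1+h)^\mu\rangle-\bar gv/\phi,\qquad \mathcal N(h,v)=vg-\phi k(1+h)^\mu+\phi(1+h)F(h,v).$$
The term $\mathcal N(h,v)$ is centered whenever $h$ is.

We seek $h$ as a formal series $H=\sum_{n\ge1}\xi^nH_n(v,y)$. Put $\mathcal D=(1+\phi)v\,\partial_v-\xi\,\partial_\xi$. Since $\epsilon\,\partial_\tau H=\xi x'\,\mathcal DH$, we require
$$H=\xi\,R\big[\mathcal N(H,v)-F(H,v)\,\mathcal DH\big].\tag{2.6}$$
This identity determines the $H_n$ recursively. Each $H_n$ is a polynomial in $v$ whose coefficients are centered functions of polynomial growth.

Define $H^N=\sum_{n=1}^N\xi^nH_n$, with $H^0=0$, and define $F_n,G_n$ by
$$F(H,v)=\sum_{n\ge0}\xi^nF_n(v),\qquad \frac1{F(H,v)}=\sum_{n\ge0}\xi^nG_n(v).$$
The first coefficients are
$$H_1=v\,Rg-\phi\,Rk,\qquad F_0=\bar k-\bar gv/\phi,\qquad F_1=\mu v\langle k\,Rg\rangle-(1+\phi)D,$$
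$$G_0=1/F_0,\qquad G_1=-F_1/F_0^2,$$
where
$$D=\langle k\,Rk\rangle=\int_0^\infty\big\langle(k-\bar k)P_s(k-\bar k)\big\rangle\,ds.$$
We set
$$\Lambda=G_1(0)=(1+\phi)D/\bar k^2.$$

The number $2D$ is the asymptotic variance of time integrals of $k$, so $D\ge0$. For a reversible factor, $D>0$ unless $\kappa$ is $\Pi$-almost everywhere constant.

Each $G_n$ is rational, and its only possible pole is $x_*^{1+\phi}$, where $x_*=A_*^{-1/\phi}\in\,]a_0,\infty]$. Setting $\gamma=0$ in any of these coefficients is the same as setting $v=0$.

## 3. Leading-order approximation

**Definition 3.1.** Let $x_0$ solve $x_0'=F_0(x_0^{1+\phi})$ with $x_0(0)=a$. The leading-order approximation is $z_0(t)=-x_0(T-t)^{-\phi}$. Its strategy is $\nu^0=-kQ/x_0$.

For finite $A$, these are the objects of [8, Section 3]. The solution $x_0$ increases with $\tau$ and with $a$, and stays below $x_*$.

Fix $\bar x<x_*$ larger than the value of $x_0(T)$ for $a=a_0$. On $[0,\bar x^{1+\phi}]$, all the $G_n$ are smooth and $F_0\asymp1$. Hence $x_0\asymp\tau+a$.

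## 4. Corrections of first and higher order

The formal equation $x'=\sum\xi^nF_n(v)$ has separable variables. For $N\ge1$, define
$$\Theta_N(x)=\sum_{n=0}^N\int_{a_\epsilon}^x\Big(\frac\epsilon r\Big)^nG_n(r^{1+\phi})\,dr.$$
For a sufficiently large constant $B_N$, we have $\Theta_N'\asymp1$ on $[B_N\epsilon,\bar x]$.

**Definition 4.1.** Given $c\in\mathbb R$, let $\hat x\in[B_N\epsilon,\bar x]$ solve $\Theta_N(\hat x)=\tau+\epsilon c$. The approximation of order $N$ with shift $c$ is
$$\hat z_N[c]=-\hat x^{-\phi}\Big(1+\sum_{n=1}^N(\epsilon/\hat x)^nH_n(\hat x^{1+\phi},y)\Big).$$

The shift records the effect of the final trades. To choose it at first order, observe that $u^\circ(\tau)=\epsilon^{-\phi}U_b(s)$, where
$$\partial_sU_b=\mathcal LU_b-\phi k\,U_b^\mu,\qquad U_b(0)=b^{-\phi}\in\,]0,\infty].$$
Neither $\epsilon$ nor $\gamma$ appears in this problem. With $X_b=\langle U_b\rangle^{-1/\phi}$, set
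$$c_*(b)=\lim_{s\to\infty}\Big[\frac{X_b(s)-b\vee1}{\bar k}+\Lambda\log\frac{X_b(s)}{b\vee1}-s\Big].\tag{4.1}$$
Theorem 5.4 shows that the limit exists.

**Definition 4.2.** With $\hat x$ corresponding to $N=1$ and $c=c_*(b)$, the uniform first-order correction is
$$z^*=\hat z_1[c_*(b)]+\hat x^{-\phi}\,\frac\epsilon{a_\epsilon}\,P_sH_1(a_\epsilon^{1+\phi},\cdot).$$

## 5. Accuracy results

### 5.1. Leading-order approximation

The first lemma reduces the HJB equation to a scalar equation, to every order.

**Lemma 5.1.** *We have $h=O(\rho)$ on $]0,T]$. For $\tau\ge\tau_0$ and every $N\ge0$,*
$$h=H^N(\xi,v)+O(\omega_N),\qquad x'=\sum_{n=0}^N\xi^nF_n(v)+O(\omega_N).\tag{5.1}$$
*On the same range,*
$$h=\xi H_1(v)-\frac\epsilon{a_\epsilon}P_sH_1(a_\epsilon^{1+\phi})+O(\rho^2).\tag{5.2}$$

*Proof.* The functions $h$ and $\mathcal N(h,v)$ are bounded and centered. If $\tau\le a$, apply (2.1) to (2.5) on $[0,\tau]$. Since $h(0)=0$, hypothesis (H3) gives $h=O(\epsilon/a)$. If $\tau>a$, apply (2.1) on $[\tau/2,\tau]$ to obtain
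$$h=O\big((1+s)^{-1}+\epsilon/\tau\big)=O(\epsilon/\tau).$$
Together with the boundedness of $h$, these estimates give $h=O(\rho)$.

For $\tau\ge\tau_0$ we have $\xi\asymp\rho$. Suppose the first formula in (5.1) holds at order $N$. Since $1+h\asymp1$ and $h=O(\rho)$, Taylor's formula shows that
$$(1+h)^\mu=\big[(1+H)^\mu\big]_{\le N}+O(\omega_N),\tag{5.3}$$
where the bracket denotes truncation in powers of $\xi$. Averaging against $k$ proves the second formula at order $N$.

We prove the first formula by induction. The case $N=0$ is done. Assume it at order $N-1$, and put $E_N=h-H^N(\xi,v)$. By (2.5) and (2.6), $\epsilon\,\partial_\tau E_N=\mathcal LE_N+f_N$, with
$$f_N=\xi\Big\{\mathcal N(h,v)-F(h,v)\mathcal DH^N-\big[\mathcal N(H,v)-F(H,v)\mathcal DH\big]_{\le N-1}\Big\}.$$
This source is centered. By (5.3) at order $N-1$, it is $O(\rho\,\omega_{N-1})=O(\omega_N)$. Also, $E_N$ is centered and $O(\rho)$.

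For $\tau\le2\epsilon$, the bound $E_N=O(\rho)$ is already sufficient. For $\tau>2\epsilon$, the values of $\rho$ are comparable throughout $[\tau/2,\tau]$, and so are those of $\omega_N$. Therefore (H3) gives
$$E_N(\tau)=P_{s/2}E_N(\tau/2)+\frac1\epsilon\int_{\tau/2}^\tau P_{(\tau-r)/\epsilon}f_N(r)\,dr=O(\omega_N).$$

It remains to prove (5.2). If $a<\epsilon$, then $\rho\asymp(1+s)^{-1}$. Thus $\omega_1\asymp\rho^2$, and the $P_s$ term is itself $O(\rho^2)$.

If $a\ge\epsilon$, apply (2.1) to $E_1$ on $[0,\tau]$. Here $E_1(0)=-(\epsilon/a)H_1(a^{1+\phi})$ and $f_1=O(\rho^2)$. The inequality
$$\rho(r)\le\rho(\tau)\big(1+(\tau-r)/\epsilon\big)\qquad(r\le\tau),\tag{5.4}$$
together with (H3) for $j=4$, bounds the integral by $O(\rho(\tau)^2)$. ∎

**Lemma 5.2.** *(a) We have $|x-x_0|\le C\epsilon\log(\rho(0)/\rho(\tau))$. In particular, $x$ stays a fixed distance below $\bar x$.*

*(b) The number $c_N=(\Theta_N(x(T))-T)/\epsilon$ is bounded uniformly in $\epsilon$ and $A$, and*
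$$\Theta_N(x(\tau))=\tau+\epsilon c_N+O\big(\epsilon(1+s)^{-N}\big)\qquad(\tau\ge\tau_0).\tag{5.5}$$

*(c) For $c$ in a bounded set, there is $B$ such that $\hat x$ exists whenever $\tau+a\ge B\epsilon$. On this range, $\hat x\asymp x$ and*
$$|\hat x-x|\le C\,|\Theta_N(x(\tau))-\tau-\epsilon c|.$$

*Proof.* Since $h=O(\rho)$, we have $x'=F_0(x^{1+\phi})+O(\rho)$. The function $F_0$ is nonincreasing, so $|x-x_0|\le C\int_0^\tau\rho$. This proves (a).

By (5.1) and the definition of the $G_n$, we have $\Theta_N'(x)x'=1+O(\omega_N)$. Integration over $[\tau,T]$ gives (5.5).

If $a\ge\epsilon$, then $\tau_0=0$ and $\Theta_N(x(0))=0$. Otherwise $x(\tau_0)\asymp\epsilon$, so $\Theta_N(x(\tau_0))=O(\epsilon)$. In both cases, (5.5) at $\tau_0$ bounds $c_N$.

Finally, $\Theta_N(x(\tau))-\tau-\epsilon c=O(\epsilon)$. For large $B$, the point $x(\tau)$ lies farther than any prescribed multiple of $\epsilon$ from both ends of $[B_N\epsilon,\bar x]$. Since $\Theta_N'\asymp1$ on that interval, (c) follows. ∎

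**Theorem 5.3.** *Put $\ell=1+\log(\rho(0)/\rho(\tau))$. Then $z/z_0=1+O(\rho\ell)$ for all $t<T$. For each fixed $\tau_1>0$, uniformly in $t\le T-\tau_1$ and $A\in[A_0,\infty]$,*
$$z=z_0+\Lambda\,\epsilon\log(1/a_\epsilon)\,\partial_tz_0+O(\epsilon).\tag{5.6}$$

*Proof.* For $\tau\ge\tau_0$, the first assertion follows from Lemmas 5.1 and 5.2(a). For $\tau<\tau_0$, it follows from $\rho\ge1/2$ and $z/z_0\asymp1$.

Now let $\tau\ge\tau_1$. Since $G_1(v)=\Lambda+O(v)$, formula (5.5) with $N=1$ gives
$$\int_a^{x(\tau)}G_0(r^{1+\phi})\,dr=\tau-\Lambda\epsilon\log(1/a_\epsilon)+O(\epsilon).$$
The left side is the inverse function of $x_0$ evaluated at $x(\tau)$. Also, $z=-x^{-\phi}+O(\epsilon)$. Taylor's formula and $\epsilon^2\log^2a_\epsilon=O(\epsilon)$ prove (5.6). ∎

The derivative $\partial_tz_0$ is strictly negative. Hence, when $A=\infty$ and $D>0$, the cost exceeds the averaged cost by an amount of exact order $\epsilon\log(1/\epsilon)$.

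### 5.2. First-order correction

**Theorem 5.4.** *The limit (4.1) exists, and $|c_*(b)|\le C/(1+b)$. There is $B$ such that, for every $A\in[A_0,\infty]$,*
$$|z(t,y)-z^*(t,y)|\le C(1+|y|)^n\,|z(t,y)|\,\Big(\frac{\epsilon}{\epsilon+a+T-t}\Big)^2$$
*whenever $T-t+a\ge B\epsilon$. In particular, $z-z^*=O(\epsilon^2)$ away from $T$, uniformly in $A$.*

*Proof.* Put $\Delta(\tau)=\Theta_1(x(\tau))-\tau$ and $K=\langle k(1+h)^\mu\rangle-\bar k$, so that $K=O(\rho)$. For $\tau\ge\tau_0$, equations (2.5) and (5.1) give two expressions for $\Delta'$:
$$\Delta'=G_0(v)K+\xi G_1(v)\big(F_0(v)+K\big),\tag{5.7}$$
$$\Delta'=\xi^2\Phi_j(\xi,v)+O(\omega_j)\qquad(j\ge2).\tag{5.8}$$
Here $\Phi_j$ is the smooth function defined by $\xi^2\Phi_j=(G_0+\xi G_1)\sum_{n\le j}\xi^nF_n-1$. Integrating (5.8) gives
$$\Delta(\tau)=\Delta(T)+O(\epsilon\rho).\tag{5.9}$$

**Step 1: the risk-neutral problem.** For $\gamma=0$, the quantity $\Delta^\circ/\epsilon$ is the bracket in (4.1). Estimate (5.8) then involves only $s$ and $b$. It holds for all $s+b\ge1$, because $\epsilon$ can be taken arbitrarily small with $s,b$ fixed. Integrating to infinity shows that the limit exists and that
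$$\Delta^\circ(\tau)=\epsilon c_*(b)+O(\epsilon\rho).\tag{5.10}$$
We have $\Delta^\circ(0)=0$ for $b\ge1$, and $\Delta^\circ(\tau_0)=O(\epsilon)$ for $b<1$. This gives the bound on $c_*$.

**Step 2: risk aversion changes $\Delta$ by $O(\epsilon^2)$.** Write $\bar\tau=\tau+a\ge\epsilon$. By (2.4), the quantities $x/x^\circ-1$, $h-h^\circ$ and $K-K^\circ$ are all $O(\tau\bar\tau^\phi)$. Moreover, $v=O(\bar\tau^{1+\phi})$.

The risk-neutral versions of (5.7) and (5.8) are obtained by replacing $(\xi,v,K)$ with $(\xi^\circ,0,K^\circ)$. Subtraction gives, respectively,
$$|(\Delta-\Delta^\circ)'|\le C\epsilon(1+s)\bar\tau^\phi,$$
$$|(\Delta-\Delta^\circ)'|\le C\epsilon^2\bar\tau^{\phi-1}+C\epsilon\bar\tau^{-1}(1+s)^{-j}.$$
Bound the minimum of $\epsilon(1+s)\bar\tau^\phi$ and $\epsilon\bar\tau^{-1}(1+s)^{-j}$ by their geometric mean with weights $1/(1+\phi)$ and $\phi/(1+\phi)$. The powers of $\bar\tau$ cancel. For $j\ge2+3/\phi$, we obtain
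$$|(\Delta-\Delta^\circ)'|\le C\epsilon^2\bar\tau^{\phi-1}+C\epsilon(1+s)^{-2}.$$
The integral of the right side over $[\tau_0,T]$ is $O(\epsilon^2)$.

At $\tau_0$, the difference $\Delta-\Delta^\circ$ vanishes if $a\ge\epsilon$. If $a<\epsilon$, then $x,x^\circ\asymp\epsilon$ and $x-x^\circ=O(\epsilon^{2+\phi})$. The integrands defining $\Theta_1$ and $\Theta_1^\circ$ differ by $O(\epsilon^{1+\phi})$ on this range. Hence the difference at $\tau_0$ is $O(\epsilon^{2+\phi})$. In both cases,
$$\Delta(T)-\Delta^\circ(T)=O(\epsilon^2).$$

**Step 3: conclusion.** Combine this estimate with (5.9), (5.10) and $\epsilon\le C\rho$. It follows that
$$\Theta_1(x(\tau))=\tau+\epsilon c_*(b)+O(\epsilon\rho).$$
By Lemma 5.2(c), $\hat x/x=1+O(\rho^2)$. Substituting this and (5.2) into $z=-x^{-\phi}(1+h)$ proves the theorem. ∎

**Corollary 5.5.** *Fix $A<\infty$, and let $z_1$ be the first-order coefficient of [8]. With constants and $\epsilon_0$ depending on $A$, uniformly in $t\in[0,T]$,*
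$$z=z_0+\epsilon z_1-\epsilon P_sz_1(T,\cdot)+O(\epsilon^2).$$

*Proof.* Here $\rho\asymp\epsilon$, $a\ge B\epsilon$ and $c_*(b)=O(\epsilon)$. The implicit function theorem gives $\hat x=x_0+\epsilon x_1+O(\epsilon^2)$, where
$$x_1'=-\mu\bar g\,x_0^\phi x_1+F_1(x_0^{1+\phi})/x_0,\qquad x_1(0)=0.$$
The coefficient of $\epsilon$ in $\hat z_1[c_*(b)]$ is therefore
$$\phi|z_0|^\mu Rk-Rg+\phi x_0^{-1-\phi}x_1.$$
This equals $z_1$. Indeed, $Rk$ and $-Rg$ are the functions $\varphi_0$ and $\gamma\varphi_1$ of [8, Section 4.1]. Differentiating the last term gives the linear equation imposed there on the time-dependent part, with the same zero terminal value.

Finally, $\hat x-a=O(\epsilon(1+s))$ and $P_sH_1=O((1+s)^{-1})$. So replacing $\hat x$ by $a$ in the last term of Definition 4.2 costs $O(\epsilon^2)$, and turns that term into $-\epsilon P_sz_1(T,\cdot)$. ∎

Since $P_sz_1(T,\cdot)=O((1+s)^{-2})$, this corollary implies both estimates of [8, Theorem 5.4] under our hypotheses.

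### 5.3. Corrections of every order

We now expand the shift $c_N$. We use two scalings, each with a frozen parameter and a small parameter $p$.

**(I)** Freeze $b\ge0$. Put $p=(a+\epsilon)^{1+\phi}$, $\theta=1+\phi$ and $\eta=(1+b)^{-1-\phi}$. Then $V(s)=\epsilon^\phi u(\epsilon s)$ solves
$$\partial_sV=\mathcal LV-\phi kV^\mu+p\eta g.$$
Set $V_0=U_b$ and $w=\eta s(s+b)^\phi$.

**(II)** Freeze $a\in\,]0,a_0]$. Put $p=\epsilon/a$ and $\theta=\eta=1$. Then $V(s)=u(\epsilon s)/A$ solves
$$\partial_sV=\mathcal LV+p\,(a^{1+\phi}g-\phi kV^\mu).$$
Set $V_0=1$ and $w=s$.

**Lemma 5.6.** *Fix $L,N\ge1$ and either scaling. The following hold for $\epsilon s\le T$, with constants independent of the frozen parameter.*

*(a) There are functions $V_l(s,y)$, independent of $p$, such that $|V_l|\le CV_0w^l$ for $l\le L$ and*
$$\Big|V-\sum_{l=0}^Lp^lV_l\Big|\le CV_0(pw)^{L+1}\qquad\text{if }pw\le1/C.$$

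*(b) Suppose $s\ge1$ and $ps^\theta\le1/C$. Then $\Psi(s)=\epsilon^{-1}\Theta_N(x(\epsilon s))-s$ is within $Cs(ps^\theta)^L$ of a polynomial in $p$ of degree at most $L$. Its coefficients depend only on $s$ and the frozen parameter.*

*Proof.* (a) Substitute $\sum p^lV_l$ formally into the equation. Each $V_l$ with $l\ge1$ solves a linear equation with zero initial value. Its potential is $(1+\phi)kU_b^{1/\phi}$ in (I) and zero in (II). We define $V_l$ by the Feynman–Kac formula.

Assume the bounds for indices below $l$. In (II), the source is bounded by $Cw^{l-1}$. In (I), it is $\eta g$ for $l=1$, and is bounded by $CU_b^\mu w^l$ for $l\ge2$. Since $U_b^\mu w\le C\eta$, the source is always bounded by $C\eta w^{l-1}$. Now $w$ is increasing and $\eta s\asymp V_0w$, so (2.2) gives $|V_l|\le CV_0w^l$.

For small $pw$, the partial sum $\widetilde V=\sum_{l\le L}p^lV_l$ lies between $V_0/2$ and $2V_0$. By Taylor's formula, it solves the equation with residual at most $C\eta p^{L+1}w^L$. The difference $V-\widetilde V$ solves a linear equation with nonnegative potential. It tends uniformly to zero as $s\downarrow0$, including when $b=0$, by (2.4). Another application of (2.2) proves (a).

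(b) In the two scalings, $\Psi(s)+s$ equals, respectively,
$$\sum_{n=0}^N\int_{b\vee1}^{\langle V\rangle^{-1/\phi}}r^{-n}G_n(p\eta r^{1+\phi})\,dr,\qquad \sum_{n=0}^Np^{n-1}\int_1^{\langle V\rangle^{-1/\phi}}r^{-n}G_n\big((ar)^{1+\phi}\big)\,dr.$$
In (I), we have $w\le s^\theta$, $X_bw\le Cs^{1+\theta}$ and $|X_b-b\vee1|\le Cs$. Part (a) therefore shows that replacing $V$ by $\widetilde V$ changes either expression by at most $Cs(ps^\theta)^L$.

After this replacement, let $p$ be complex with $|p|s^\theta\le1/C$, for a large constant $C$.

In (I), the upper limit is $X_b(1+O(|p|w))$. It lies within $O(s)$ of the lower limit, in a narrow sector around the positive axis, and away from zero. The argument of $G_n$ is $O(|p|s^\theta)$ along the segment between the limits.

In (II), the upper limit is $1+O(|p|s)$. The argument of $G_n$ stays away from the pole because $a\le a_0<x_*$.

In both cases, the expression is holomorphic in $p$ and bounded by $Cs$ on this disc. Cauchy's estimates on a smaller disc prove (b). ∎

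**Theorem 5.7.** *Let $N\ge1$ and $0<M<N$. For $c$ in a bounded set and $\tau+a\ge B\epsilon$,*
$$\hat z_N[c]/z=1+O\big(\omega_N+\rho\,|c-c_N|\big).\tag{5.11}$$
*There are bounded functions $c_{N,l}$ on $[0,\infty[$ and $d_{N,l}$ on $]0,a_0]$, independent of $\epsilon$, such that*
$$c_N=\sum_{l(1+\phi)<M}c_{N,l}(a/\epsilon)\,(a+\epsilon)^{l(1+\phi)}+O\big((a+\epsilon)^M\big),\tag{5.12}$$
$$c_N=\sum_{l<M}d_{N,l}(a)\,(\epsilon/a)^l+O\big((\epsilon/a)^M\big)\qquad(a\ge\epsilon).\tag{5.13}$$

*Let $c$ be the sum in (5.12) if $a\le\sqrt\epsilon$, and the sum in (5.13) otherwise. Using scaling (I), define*
$$\tilde z=\begin{cases}\hat z_N[c],&\tau>\sqrt\epsilon,\\[2pt] -\epsilon^{-\phi}\sum_{l=0}^Np^lV_l(s,y),&\tau\le\sqrt\epsilon.\end{cases}$$
*Then*
$$\tilde z/z=1+O(\epsilon^{M/2}),\qquad\text{uniformly in }t\in[0,T[\text{ and }A\in[A_0,\infty].\tag{5.14}$$

*Proof.* Lemma 5.2 gives $\hat x/x=1+O(\omega_N+\rho|c-c_N|)$. Together with (5.1), this proves (5.11).

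We prove (5.12) and (5.13) together, using scalings (I) and (II), respectively. By increasing $M$ slightly, we may assume that $\iota=M/\theta$ is not an integer. The additional terms can afterwards be absorbed into the remainder.

Fix the frozen parameter and regard $c_N$ as a function of $p$. For small $\delta>0$, put $s_\delta=\delta^{-\iota/N}$. If $0<p\le\delta$, then $ps_\delta^\theta\le\delta^{1-M/N}$, which is small. In particular, $\epsilon s_\delta\le T$. By (5.5),
$$|c_N-\Psi(s_\delta)|\le Cs_\delta^{-N}=C\delta^\iota.$$
Choose $L\ge\iota$ so large that $s_\delta\,\delta^{L(1-M/N)}\le\delta^\iota$. Lemma 5.6(b) provides a polynomial $\pi_\delta$, of degree at most $L$, with
$$|c_N-\pi_\delta(p)|\le C\delta^\iota\qquad(0<p\le\delta\le\delta_0).$$
Both $C$ and $\delta_0$ are independent of the frozen parameter.

All norms on polynomials of degree at most $L$ are equivalent. Hence the coefficients of $p^l$ in $\pi_\delta$ and $\pi_{\delta/2}$ differ by at most $C\delta^{\iota-l}$. The coefficients of $\pi_{\delta_0}$ are bounded because $c_N$ is bounded.

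Sum these differences along $\delta=2^{-i}\delta_0$. For $l<\iota$, the coefficient converges to a bounded limit with error $O(\delta^{\iota-l})$. For $l>\iota$, the coefficient itself is $O(\delta^{\iota-l})$. Choosing $\delta/2<p\le\delta$ proves the expansions for $p\le\delta_0$. For larger $p$, they follow from boundedness.

The stated choice of $c$ gives $c-c_N=O(\epsilon^{M/2})$. For $\tau>\sqrt\epsilon$, we have $\omega_N\le\epsilon^{(N+1)/2}$, so (5.11) proves (5.14). For $\tau\le\sqrt\epsilon$, scaling (I) has $pw=\tau(\tau+a)^\phi\le C\sqrt\epsilon$. Lemma 5.6(a) then proves (5.14), with a bound that is also uniform in $y$. ∎

**Corollary 5.8.** *Fix $N\ge2$ and $\tau_1>0$. The following hold uniformly for $t\le T-\tau_1$.*

*(a) For each fixed $A<\infty$, there are functions $z_j$ with $z=\sum_{j<N}\epsilon^jz_j(t,y)+O(\epsilon^N)$.*

*(b) For $A=\infty$, there are functions $Z_j(\tau,y)$, smooth in $\tau$, and constants $e_l,f_l$ such that*
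$$z(t,y)=\sum_{j<N}\epsilon^jZ_j\big(T-t+S(\epsilon),y\big)+O(\epsilon^N),$$
$$S(\epsilon)=\sum_{l<N}\epsilon^{1+l(1+\phi)}\big(e_l+f_l\log\epsilon\big).$$
*Here $Z_0=-x_0^{-\phi}$ and $f_0=\Lambda$. Moreover, $f_l=0$ unless $l(1+\phi)$ is an integer.*

*Proof.* Take $M=N-1/2$. For (a), use the sum in (5.13) as the shift. The error in (5.11) is $O(\epsilon^N)$, and the equation for $\hat x$ is smooth in $\epsilon$. The implicit function theorem gives the expansion.

For (b), use the sum in (5.12), with $a=0$. Let $\Gamma_n$ be the primitive of $r^{-n}G_n(r^{1+\phi})$ obtained by integrating the power series of $G_n$ term by term. The series converges for $0<r<x_*$. The equation for $\hat x$ becomes
$$\sum_{n=0}^N\epsilon^n\Gamma_n(\hat x)=\tau+\epsilon c+\sum_{n=0}^N\epsilon^n\Gamma_n(\epsilon).$$
The $l$-th term of $\epsilon^n\Gamma_n(\epsilon)$ is a constant times $\epsilon^{1+l(1+\phi)}$. It carries an additional factor $\log\epsilon$ when $l(1+\phi)=n-1$. Thus the right side is $\tau+S(\epsilon)+O(\epsilon^N)$, with $f_0=G_1(0)$.

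The left side is smooth in $(\hat x,\epsilon)$ for $\hat x$ in compact subsets of $]0,x_*[$, and $\Gamma_0$ is the inverse of $x_0$. Apply the implicit function theorem and substitute into Definition 4.1. ∎

### 5.4. Performance of the strategies

Start at $t=0$ with $q=1$ and $y_0=y$. The *loss* of a strategy is $\mathcal R=J-J^\nu$. Other initial inventories multiply the loss by $|q|^{1+\phi}$.

Let $\nu^\flat$ follow $\nu^0$ until time $T-\tau_0$, and then use $\nu=-Q/(\tau+a)$. This last phase trades at a constant rate. It is absent when $a\ge\epsilon$.

**Theorem 5.9.** *(a) If $A=\infty$ and $k(y_T)<\phi\bar k/(1+\phi)$ with positive probability, then $\nu^0$ has infinite expected cost.*

*(b) The loss of $\nu^\flat$ is $O(\epsilon^2/(\epsilon+a))$. If $D>0$, then for each $y$ there is $C_y$ such that*
$$\mathcal R\ge\frac{\epsilon^2}{C_y(\epsilon+a)}\qquad\text{whenever }\epsilon+a\le1/C_y.$$

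*(c) Let $\tilde z$ be as in Theorem 5.7, with $M>1$. Project $-\tilde z$ onto the interval for $u$ given by (2.4), and call the result $\tilde u$. The strategy $\nu=-k\tilde u^{1/\phi}Q$ has loss $O(\epsilon^{M-1})$, uniformly in $A\in[A_0,\infty]$.*

*Proof.* (a) We have $x_0(\tau)\sim\bar k\tau$ as $\tau\downarrow0$. On the stated event, continuity of paths gives $r<\phi/(1+\phi)$ such that $k/x_0\le r/\tau$ near $T$. Thus $Q$ is bounded below by a positive random multiple of $\tau^r$. Since $k/x_0\ge1/(C\tau)$, the running cost dominates a positive multiple of $\tau^{(r-1)(1+\phi)}$. This function is not integrable at zero.

For the other parts, consider any strategy $\nu=-k\tilde u^{1/\phi}Q$ with $\tilde u\asymp u$. When $A=\infty$, such a strategy satisfies $Q_T=0$. Put
$$\lambda=(\tilde u/u)^{1/\phi},\qquad \psi(\lambda)=\lambda^{1+\phi}-(1+\phi)\lambda+\phi.$$
Since $\lambda\asymp1$, we have $\psi(\lambda)\asymp(\lambda-1)^2$. Apply Feynman–Kac to (2.3) with the potential $(1+\phi)k\tilde u^{1/\phi}$. For $t'<T$, this gives
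$$\begin{aligned}&\mathbb E\Big[\int_0^{t'}\big(\kappa|\nu|^{1+\phi}+gQ^{1+\phi}\big)dt+u(T-t',y_{t'})Q_{t'}^{1+\phi}\Big]\\&\qquad=u(T,y)+\mathbb E\int_0^{t'}Q^{1+\phi}k\,u^\mu\psi(\lambda)\,dt.\end{aligned}\tag{5.15}$$

(b) Here $\tilde u=x_0^{-\phi}$ for $\tau\ge\tau_0$, and $\tilde u=\kappa(\tau+a)^{-\phi}$ for $\tau<\tau_0$. Define
$$I(\tau)=\int_0^{T-(\tau\vee\tau_0)}\frac{k(y_t)-\bar k}{x_0(T-t)}\,dt.$$
The identity $\bar k/x_0=x_0'/x_0+\bar gx_0^\phi/\phi$ shows that $Q_{T-\tau}\asymp(\tau+a)e^{-I(\tau)}$.

Let $t'\uparrow T$ in (5.15). The boundary term converges to the terminal penalty when $A<\infty$. When $A=\infty$, it tends to zero because the last phase has constant rate. Hence
$$\mathcal R\asymp\int_0^T\mathbb E\big[e^{-(1+\phi)I(\tau)}(\lambda(\tau,y_{T-\tau})-1)^2\big]\,d\tau.\tag{5.16}$$

We claim that, for every $j$,
$$\mathbb E\,e^{j|I(\tau)|}=O(1).\tag{5.17}$$
It suffices to consider $\tau\ge\tau_0$. Consider the martingale $\mathbb E[I(\tau)\mid\mathcal F_{i\epsilon}]$, indexed by $i$. Its $i$-th increment involves only the part of the integral after time $(i-1)\epsilon$. It vanishes unless $T-(i-1)\epsilon>\tau$.

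By (H3), (5.4) and $1/x_0\le C\rho/\epsilon$, this increment has $L^j$ norm $O(\rho(T-(i-1)\epsilon))$. Similarly, $\mathbb EI(\tau)=O(\epsilon)$. The squares of the increment bounds sum to $O(\rho(\tau))$. Burkholder's and Minkowski's inequalities give
$$\|I(\tau)\|_{L^j}=O\big(\rho(\tau)^{1/2}\big)\qquad(j\ge2).$$

Now put $\tau^{(i)}=T\wedge(2^i(\tau+a)-a)$. Since $k$ is bounded, $|I(\tau)-I(\tau^{(i)})|\le C_1i$, with $C_1$ deterministic. Either $I(\tau^{(i)})=0$ or $\rho(\tau^{(i)})\le2^{-i}$. Markov's inequality therefore yields
$$\mathbb P\big(|I(\tau)|>C_1i+1\big)=O(2^{-ij/2})$$
for every $j\ge2$. This proves (5.17).

We have $\lambda-1=O(\rho\ell)$, by Theorem 5.3 for $\tau\ge\tau_0$ and by boundedness otherwise. Cauchy–Schwarz in (5.16) now gives
$$\mathcal R=O\Big(\int_0^T\rho^2\ell^2\,d\tau\Big)=O\Big(\frac{\epsilon^2}{\epsilon+a}\Big).$$

For the lower bound, consider $B(a+\epsilon)\le\tau\le2B(a+\epsilon)$. Lemma 5.1 gives
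$$h=-\phi\,\xi\,Rk+O\big(\rho(v+1/B)\big),$$
with constants independent of $B$. Also, $\langle|Rk|\rangle\ge D/k_+>0$. Choose $B$ large and then $a+\epsilon$ small. On this interval we obtain $\langle|h|\rangle\ge\rho/C$ and $\tau\le T/2$.

Put $Y=ux_0^\phi-1$. Then $|Y|\asymp|\lambda-1|$, and
$$\langle|Y|\rangle\ge\tfrac12\langle|Y-\langle Y\rangle|\rangle\asymp\langle|h|\rangle.$$
Since $Y$ is bounded, (H3) gives $\mathbb E|Y(\tau,y_{T-\tau})|=\langle|Y|\rangle+O(\epsilon^2)$. This is at least $\rho/C$ for small $\epsilon$. By Cauchy–Schwarz and (5.17),
$$\mathbb E\big[e^{-(1+\phi)I}Y^2\big]\ge\frac{(\mathbb E|Y|)^2}{\mathbb E\,e^{(1+\phi)I}}\ge\frac{\rho^2}{C_y}.$$
Integration over the chosen interval proves the lower bound.

(c) Projection does not increase the distance to $u$, so $\lambda-1=O(\epsilon^{M/2})$. For $\tau>\sqrt\epsilon$, we have $Q\le1$ and $u^\mu\le C/\epsilon$. These times contribute $O(\epsilon^{M-1})$ to the last integral in (5.15).

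For $\tau\le\sqrt\epsilon$, the bound on $\lambda-1$ is uniform in $y$. The integrand is then at most $C\epsilon^M\kappa|\nu|^{1+\phi}$, and can be absorbed into the left side. Letting $t'\uparrow T$ gives
$$(1-C\epsilon^M)(-J^\nu)\le u(T,y)+O(\epsilon^{M-1}).$$
Since $u(T,y)\le C$, the assertion follows. ∎

## 6. Conclusions

Under (H1)–(H4), the fast mean-reversion expansion extends to every order and to the whole range of penalties $[A_0,\infty]$. Outside a terminal layer, the value is determined to any accuracy by Poisson equations, a scalar quadrature and one time shift. The layer problems that determine this shift do not contain $\epsilon$, although in general they must be solved numerically.

The limit of full liquidation differs from the case of a fixed penalty. When $D>0$, its value behaves, to first approximation, as if the deadline were brought forward by $\Lambda\epsilon\log(1/\epsilon)$. The repaired leading-order strategy then loses an amount of order $\epsilon$, whereas its loss is $O(\epsilon^2)$ for a fixed penalty. The higher-order strategies reduce the loss below any prescribed power of $\epsilon$.

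## References

[1] J. Ackermann, T. Kruse, A. Popier. Time discretization of BSDEs with singular terminal condition using asymptotic expansion. arXiv:2603.01838, 2026.

[2] R. Almgren. Optimal trading with stochastic liquidity and volatility. *SIAM J. Financial Math.* 3 (2012), 163–181.

[3] R. Almgren, N. Chriss. Optimal execution of portfolio transactions. *J. Risk* 3 (2001), 5–40.

[4] S. Ankirchner, M. Jeanblanc, T. Kruse. BSDEs with singular terminal condition and a control problem with constraints. *SIAM J. Control Optim.* 52 (2014), 893–913. Numbering follows arXiv:1305.6541.

[5] S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18 (1964), 137–160.

[6] J. Carr. *Applications of Centre Manifold Theory*. Springer, 1981.

[7] P. Cotton. Security and derivative pricing with fast regime switches. arXiv:2611.00466, 2026.

[8] D. Evangelista, Y. Thamsten. Approximately optimal trade execution strategies under fast mean-reversion. arXiv:2307.07024, 2023.

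[9] J.-P. Fouque, S. Jaimungal, Y. F. Saporito. Optimal trading with signals and stochastic price impact. arXiv:2101.10053, 2021.

[10] J.-P. Fouque, G. Papanicolaou, R. Sircar, K. Sølna. *Multiscale Stochastic Volatility for Equity, Interest Rate, and Credit Derivatives*. Cambridge University Press, 2011.

[11] P. Graewe, U. Horst, E. Séré. Smooth solutions to portfolio liquidation problems under price-sensitive market impact. *Stochastic Process. Appl.* 128 (2018), 979–1006.

[12] P. Graewe, A. Popier. Asymptotic approach for backward stochastic differential equation with singular terminal condition. arXiv:1906.05154, 2019.

[13] R. Z. Khasminskii, G. Yin. Uniform asymptotic expansions for pricing European options. *Appl. Math. Optim.* 52 (2005), 279–296.

[14] Y.-X. Ren, R. Song, Z. Sun. Limit theorems for a class of critical superprocesses with stable branching. arXiv:1807.02837, 2018.

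[15] S. Sagitov. Tail generating functions for extendable branching processes. arXiv:1511.05407, 2015.

[16] A. Schied. A control problem with fuel constraint and Dawson–Watanabe superprocesses. *Ann. Appl. Probab.* 23 (2013), 2472–2499.

[17] M. O. Souza, Y. Thamsten. On regularized optimal execution problems and their singular limits. *Appl. Math. Finance* 29 (2022), 79–109.
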